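# How Much Induction Survives a Finer Question? Sharp Limits on Justification by Modes of Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lin justifies the inference to "all ravens are black" as a necessary means of converging to the truth almost everywhere, stably, and on a maximal domain. I determine how much of that justification survives when the inquirer keeps her evidence and presuppositions but splits her hypotheses into more specific answers. For a problem with finitely many hypotheses, Lin's ideal *requires* a given pattern of limiting verdicts in some such fine-graining exactly when it is the pattern of a method that converges to the truth on a maximal domain and on a dense part of each hypothesis. For the raven problem, counterinduction can be required on exactly those $\mathbf\Delta^0_2$ sets of counterexample-free data streams that are nowhere dense among such streams. For each $\varepsilon>0$, three answers suffice to require it with chance above $1-\varepsilon$ under every IID distribution of black ravens and nonravens. These two raven results also hold for countably additive Bayesian priors. Nor need the answers mention the observer. Take a first-order language with identity and a binary relation, and suppose that the observed individuals obey the raven law and some universal law that it does not entail. Then a question with five answers can require the conclusion that some raven is nonblack. A question with four never can.

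**Keywords:** Enumerative Induction, Counterinduction, Learning Theory, Fine-Graining, Stability, Topology.

## 1 Introduction

A means-ends justification of induction is addressed to an inquirer who has a particular question in mind, so one may ask how much of it depends on the question. Some dependence is harmless, since an inquirer who changes the subject may need different advice. This paper concerns an inquirer who stays with the subject and merely wants a more detailed answer.

The justification to be examined is Lin's (2022).[^1] It concerns the *hard raven problem*: whether all ravens are black, including any that will never be observed. No method is guaranteed to find the truth in this problem. But some methods converge to the truth almost everywhere, on a maximal domain, and stably. Call them *optimal*. Lin proves that, as long as no nonblack raven appears, every optimal method settles on "all ravens are black" and never conjectures the opposite. Stability is the ingredient he introduces to exclude counterinduction.

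Lin observes that a more detailed question can leave his theory with no advice to give (his appendix D.3). He also suggests fine-graining as a way to reconcile stability with maximality (D.5). A natural improvement of his theorem would say that fine-graining can at worst silence the justification: whenever the finer question has optimal methods, they are inductive. That improvement is false, and I determine exactly how much of it is true.

1. (Arbitrary Problems) Across all fine-grainings, the only constraints on limiting verdicts are maximality and convergence on a dense part of each hypothesis. With finitely many hypotheses, any pattern of verdicts meeting those constraints can be made the only optimal one.
2. (Ravens) Counterinduction can be required on any nowhere dense set of counterexample-free streams that is decidable in the limit, and on no other set. The least number of answers needed, when finite, is a Hausdorff rank.
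3. (First-Order Answers) Suppose the answers must be first-order sentences about the world, in a language with identity and a binary relation. Then induction is safe exactly on the streams that violate every universal law not entailed by the raven law.

Several earlier results are close to these. Chart (2000) objects to Schulte's (1999) treatment of Goodman's riddle that a different set of hypotheses yields a different recommendation. There the set of possibilities is changed, while here it is held fixed. Baltag, Gierasimczuk, and Smets (2016) use refinements into locally closed answers to show that AGM conditioning can solve every solvable problem. Genin and Kelly (2019) use refinement to obtain solutions free of cycles. I borrow the use of locally closed answers from these works. But they concern everywhere convergence, where all solutions agree in the limit, so refinement cannot change a limiting verdict. In Lin's setting one data stream can belong to several hypotheses, and the issue is which of them the ideal selects.

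Roadmap: Section 2 gives the simplest example. Sections 3 and 4 fix the definitions, and sections 5 and 6 state the main results. The Bayesian version is in appendix A, the proofs in appendix B, and further examples in appendix C. Defined terms appear in **boldface**.

[^1]: Numbered references to Lin's paper follow the manuscript version with appendices A–D.

## 2 Sketch of Main Results

Write `+` for the observation of a black raven, `-` for a nonblack raven, and `0` for a nonraven. Keep the hypothesis `Yes`, that all ravens are black, and split its negation in two:

- $\mathtt{No}_1$: Some raven is nonblack, but every datum will be `+`.
- $\mathtt{No}_2$: Some raven is nonblack, and some datum will not be `+`.

Now reason as Lin does.

1. (Normative Premise) The inquirer ought to achieve the highest achievable mode of convergence.
2. (Mathematical Premise) That mode is optimality. It is achieved by saying $\mathtt{No}_1$ while every datum is `+`, $\mathtt{No}_2$ once `-` has appeared, and `Yes` otherwise.
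3. (Mathematical Premise) Only one stream belongs to $\mathtt{No}_1$, so almost everywhere convergence demands convergence to $\mathtt{No}_1$ on that stream.
4. *Therefore*, an inquirer who sees nothing but black ravens ought to conclude that some raven is nonblack.

With the subscripts erased, the method in step 2 is $M^\dagger$, the counterinductive method that stability was introduced to exclude (Lin, section 5).

This example leaves room for three replies. The first is that $M^\dagger$ is special. Theorem 5.1 shows that the limiting verdicts of *every* method for this problem that converges almost everywhere on a maximal domain can be made obligatory. The second is that only one stream is affected. Corollary 6.2 shows that the affected streams can have chance arbitrarily close to one. The third is that $\mathtt{No}_1$ mentions the observer. Theorem 6.4 does without that feature by using a different mechanism. Two answers that entail `Yes` disqualify each other, and the only answer left standing entails `No`.

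## 3 Preliminaries: Learning Theory

The definitions in this section are Lin's, with states grouped by hypothesis.

**Definition 3.1.** A **problem** is a triple $\mathcal P=(\mathcal H,\mathcal E,\mathcal S)$ of hypotheses, finite data sequences, and states. A **state** is a pair $(h,x)$ of a hypothesis and an infinite data stream. Put
$$X_h=\{x:(h,x)\in\mathcal S\},\qquad X=\bigcup_{h\in\mathcal H}X_h .$$

The sets $X_h$ may overlap. I assume that each is nonempty, and that $\mathcal E$ consists of the initial segments $x|n$ of streams in $X$. The empty segment is included, which is harmless because a method can suspend judgment there. No cardinality assumption is made.

Let $[\sigma]$ be the set of streams in $X$ that extend $\sigma$. These sets generate a topology on $X$, and a bar denotes closure in it. A sequence $\sigma$ is **compatible** with $h$ if $[\sigma]$ meets $X_h$. So $\overline{X_h}$ is the set of streams that never refute $h$.

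**Definition 3.2.** A **method** is a function $M:\mathcal E\to\mathcal H\cup\{?\}$. Its **domain** is the family of pairwise disjoint sets
$$D_h(M)=\{x\in X_h: M(x|n)=h\text{ for all large }n\}.$$
The method

- converges **almost everywhere** if $X_h\setminus D_h(M)$ is nowhere dense in $X_h$ for each $h$;
- is **dense** if $D_h(M)$ is dense in $X_h$ for each $h$;
- is **maximal** if no method has a strictly larger domain;
- is **stable** if $x\in X_h$ and $M(x|n)=h$ imply $M(x|m)=h$ for all $m\ge n$;
- is **optimal** if it converges almost everywhere and is maximal and stable.

Almost everywhere convergence implies density. Stability can be restated as **tenacity**: if $M(\sigma)=h$, and $\tau\supseteq\sigma$ is compatible with $h$, then $M(\tau)=h$.

Two simple lemmas are used throughout. The second is a local form of the argument for Lin's Ockham stability theorem (his A.3).

**Lemma 3.3 (Covering).** *A method $M$ is maximal if and only if the sets $D_h(M)$ cover $X$.*

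**Lemma 3.4 (Blocking).** *Let $M$ be stable and dense. If $h'\neq h$, $\tau\supseteq\sigma$, and $\varnothing\ne X_{h'}\cap[\tau]\subseteq\overline{X_h}$, then $M(\sigma)\neq h$.*

In that situation, say that $h'$ **blocks** $h$ at $\sigma$.

## 4 Preliminaries: Fine-Graining

**Definition 4.1.** A **fine-graining** of $\mathcal P$ is a problem $\mathcal P'=(\mathcal H',\mathcal E,\mathcal S')$ with a map $\pi:\mathcal H'\to\mathcal H$ such that
$$X_h=\bigcup_{\pi(g)=h}X_g\quad\text{for each }h\in\mathcal H.$$
The members of $\mathcal H'$ are **answers**, and $g$ is an **$h$-answer** if $\pi(g)=h$. The fine-graining is **disjoint** if, for each $h$, the sets $X_g$ of the $h$-answers are pairwise disjoint.

A disjoint fine-graining just partitions the original states more finely. A general one may also ask about unobserved matters that the original states left unspecified.

**Definition 4.2.** The **coarse domain** of a method $N$ for $\mathcal P'$ is the family of sets $\bigcup_{\pi(g)=h}D_g(N)$, for $h\in\mathcal H$. The fine-graining **permits** a family $D=(D_h)_{h\in\mathcal H}$ if some optimal method for it has coarse domain $D$. It **requires** $D$ if it permits $D$ and no other family.

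So a requirement is never vacuous: it includes the existence of an optimal method.

**Example 4.3.** In the **hard raven problem**, $X_{\mathtt{No}}=X=\{+,0,-\}^\omega$ and $X_{\mathtt{Yes}}=Y=\{+,0\}^\omega$. The **counterinductive set** of an optimal method for a fine-graining is the set $C$ of streams in $Y$ on which it converges to a `No`-answer. By the covering lemma, its coarse domain is $D_{\mathtt{Yes}}=Y\setminus C$ and $D_{\mathtt{No}}=(X\setminus Y)\cup C$. I therefore also speak of permitting or requiring $C$.

Whenever a fine-graining of this problem has an optimal method, optimality is the highest achievable mode in Lin's lattice. Everywhere convergence is impossible, because each stream in $Y$ belongs to both a `Yes`-answer and a `No`-answer. Almost everywhere convergence with perfect monotonicity (never outputting a false answer) is also impossible. It would involve outputting a `Yes`-answer on some sequence, and every sequence is compatible with a `No`-answer. So Lin's normative premise turns "requires" into "ought".

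## 5 Limit (I): "Dense" and "Maximal"

Here is the first main result.

**Theorem 5.1.** *For any problem $\mathcal P$ and any family $D=(D_h)_{h\in\mathcal H}$, the following are equivalent.*

1. *Some fine-graining of $\mathcal P$ permits $D$.*
2. *$D$ is the domain of a dense, maximal method for $\mathcal P$.*

*If $\mathcal H$ is finite, they are also equivalent to the following.*

3. *Some fine-graining of $\mathcal P$ requires $D$.*

*The fine-grainings in 1 and 3 can be taken to be disjoint. They may have infinitely many answers.*

Stability does not appear in condition 2. Once the inquirer may choose how finely to put her question, stability excludes no pattern of limiting verdicts that the other two modes allow. With finitely many hypotheses, she can even arrange for any one such pattern to be obligatory. Proposition C.1 shows that this last claim needs finiteness.

Lin mentions dense convergence in his footnote 20 and leaves open whether it has any epistemological interest. The theorem gives it a role: together with maximality, it is exactly what his ideal guarantees about limiting verdicts across fine-grainings.

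## 6 Limits (II) and (III): "Nowhere Dense" and "Generic"

Return to the hard raven problem. A set is $\mathbf\Delta^0_2$ if it and its complement are both countable unions of closed sets. These are the sets whose membership is decidable in the limit (Kelly 1996). Given $C\subseteq Y$, put $A=Y\setminus C$ and define
$$F_0=X,\qquad F_{\alpha+1}=\begin{cases}\overline{F_\alpha\cap A}&\text{if $\alpha$ is even,}\\[2pt] \overline{F_\alpha\setminus A}&\text{if $\alpha$ is odd,}\end{cases}\qquad F_\lambda=\bigcap_{\alpha<\lambda}F_\alpha ,$$
where limit ordinals $\lambda$ count as even. This is Hausdorff's difference construction (Kechris 1995, section 22.E). Its connection with changes of mind is familiar from Putnam (1965) and Kelly (1996).

**Theorem 6.1.** *For $C\subseteq Y$, the following are equivalent.*

1. *Some fine-graining of the hard raven problem permits $C$.*
2. *Some disjoint fine-graining of it requires $C$.*
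3. *$C$ is $\mathbf\Delta^0_2$ and nowhere dense in $Y$.*

*For such $C$ and finite $k$, each of 1 and 2 can be achieved with at most $k$ answers if and only if $F_k=\varnothing$. In particular, three answers suffice if and only if $C$ is closed.*

So part of Lin's theorem survives: in every fine-graining, an optimal method converges to a `Yes`-answer on a dense open subset of $Y$. But that subset can be very improbable.

**Corollary 6.2.** *For each $\varepsilon>0$, some fine-graining with three answers requires a counterinductive set whose chance exceeds $1-\varepsilon$ under every IID distribution on $Y$. No fine-graining permits a counterinductive set of chance one under a distribution with full support on $Y$.*

Now restrict the answers to statements about the world alone. Fix the first-order language with identity, unary predicates *Raven* and *Black*, and a binary predicate $R$. A **world** is a nonempty countable structure. The inquirer observes a sequence of its individuals, possibly with repetitions and omissions. Her $n$-th datum is the quantifier-free type of the first $n$ terms. A stream $x$ thus determines an observed structure $O(x)$, and for a sentence $\varphi$,
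$$X_\varphi=\{x: O(x)\text{ embeds in a world that satisfies }\varphi\}.$$
Let `Yes` be the sentence "all ravens are black" and `No` its negation. As before, $X_{\mathtt{No}}=X$, and $Y=X_{\mathtt{Yes}}$ is the set of streams that show no nonblack raven.

**Definition 6.3.** A **first-order fine-graining** is a finite set of satisfiable sentences, mutually exclusive and jointly exhaustive, each entailing `Yes` or entailing `No`. It **requires counterinduction on** $x\in Y$ if it has an optimal method and all its optimal methods converge on $x$ to a `No`-answer. A stream $x\in Y$ is **generic** if every finite model of `Yes` embeds in $O(x)$.

Equivalently, $x$ is generic if every universal sentence true in $O(x)$ follows from `Yes`. No stream drawn from a finite world is generic.

**Theorem 6.4.** *Let $x\in Y$.*

1. *If $x$ is generic, every optimal method for every first-order fine-graining converges on $x$ to a `Yes`-answer.*
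2. *If $x$ is not generic, some first-order fine-graining with five answers requires counterinduction on $x$. Its answers are Boolean combinations of universal sentences, and its optimal methods never output a `Yes`-answer along $x$.*
3. *No first-order fine-graining with at most four answers requires counterinduction on $x$.*

## 7 Conclusion

Lin's theorem is correct for the question it addresses, and the results above mark how far it extends to finer questions. For arbitrary fine-grainings, induction is guaranteed on almost all counterexample-free streams, but on no particular one. For the first-order fine-grainings of section 6, it is guaranteed exactly where the observed individuals obey no further universal law. A justification of enumerative induction by this ideal therefore needs an account of which questions one ought to ask, even among questions for which the ideal is achievable.

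## A The Raven Results for Bayesians

A **prior** is a countably additive probability $\mathbb P$ on the $\sigma$-algebra generated by the hypotheses and data sequences, with $\mathbb P(\sigma)>0$ for each $\sigma\in\mathcal E$. Following Lin's appendix B, put
$$D_g(\mathbb P)=\{x\in X_g:\mathbb P(g\mid x|n)\to1\}.$$
Almost everywhere convergence and maximality (among priors) are defined from these sets as before. The prior is **stable** if, whenever $x\in X_g$, $n\geq1$, and $\mathbb P(g\mid x|n)>1/2$, the posterior of $g$ along $x$ is nondecreasing from stage $n$ on and tends to 1. It is **optimal** if it has all three properties. Its counterinductive set consists of the streams in $Y$ that lie in $D_g(\mathbb P)$ for some `No`-answer $g$.

**Theorem A.1.** *Theorem 6.1 and corollary 6.2 remain true when permission and requirement are defined by optimal priors instead of optimal methods.*

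## B Proofs

### B.1 Proofs of the Two Lemmas

*Proof of Lemma 3.3.* A method has at most one limit on each stream, so a domain that covers $X$ cannot be enlarged. Conversely, suppose that $x$ is not covered. Choose $h$ with $x\in X_h$, and redefine $M$ to be $h$ on every initial segment of $x$. Any other stream shares only finitely many initial segments with $x$, so convergence on it is unaffected. The domain has strictly grown. □

*Proof of Lemma 3.4.* By density, choose $x\in D_{h'}(M)\cap[\tau]$. Then $x\in\overline{X_h}$, so every initial segment of $x$ is compatible with $h$. If $M(\sigma)=h$, tenacity makes $M$ converge to $h$ on $x$. But it converges to $h'$. □

### B.2 Proof of Theorem 5.1

The idea is as follows. Every state outside $D$ must be a negligible part of some answer. So I attach such states to a discrete set of states inside $D$ that accumulates on them. The rest of $D$ is then cut into answers small enough to block every unwanted verdict.

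The implication $3\Rightarrow1$ is trivial.

For $1\Rightarrow2$, let $N$ be optimal with coarse domain $D$. Put $M=\pi\circ N$, where $\pi(?)={?}$. Then $D_h\subseteq D_h(M)$ for each $h$. The sets $D_h$ cover $X$ and the sets $D_h(M)$ are disjoint, so equality holds and $M$ is maximal. Each $D_g(N)$ is dense in $X_g$, so $D_h$ is dense in $X_h$.

Now assume 2, with witness $M$. I construct a disjoint fine-graining that permits $D$, and that requires $D$ if $\mathcal H$ is finite.

*Step 1: closed layers.* The sets $D_h$ partition $X$. Let $f(x)$ be the limit of $M$ on $x$, and let $t(x)$ be the first stage from which $M$ is constant on $x$. Put $G_n=\{x:t(x)=n\}$. This set is closed, being defined by a conjunction of conditions on finite initial segments. On $G_n$ we have $f(x)=M(x|n)$, so $G_n\cap D_h$ and $G_n\setminus D_h$ are closed too. Define
$$K_{n,h}=(G_n\setminus D_h)\cap\overline{X_h}.$$
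For fixed $h$, these closed sets are pairwise disjoint, miss $D_h$, and cover $X_h\setminus D_h$. By density, they lie in $\overline{D_h}$.

*Step 2: discrete sets.* I claim that there are pairwise disjoint discrete sets $Z_{n,h}$ with
$$Z_{n,h}\subseteq D_h\setminus(G_0\cup\dots\cup G_n),\qquad \overline{Z_{n,h}}=Z_{n,h}\cup K_{n,h}.\tag{1}$$
The construction adapts the standard way of making a discrete set accumulate on a closed nowhere dense set. Fix $h$, proceed by recursion on $n$, and write $K=K_{n,h}$. If $K$ is empty, let $Z_{n,h}$ be empty. Otherwise put
$$W=\big(D_h\cap(G_0\cup\dots\cup G_n)\big)\cup\bigcup_{m<n}\overline{Z_{m,h}},\qquad V=D_h\setminus W.$$
The set $W$ is closed and misses $K$. Since $K\subseteq\overline{D_h}$, it follows that $K\subseteq\overline V$.

Call $\tau$ an *exit* if $[\tau]$ misses $K$ and no proper initial segment of $\tau$ has that property. The sets $[\tau]$, for exits $\tau$, partition $X\setminus K$. Form $Z_{n,h}$ by choosing one point of $V\cap[\tau]$ for each exit $\tau$ for which this set is nonempty.

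Every point outside $K$ has a neighborhood containing at most one chosen point. So $Z_{n,h}$ is discrete, and its closure lies in $Z_{n,h}\cup K$. Conversely, let $x\in K$ and $j\in\mathbb N$. Then $[x|j]$ contains some $y\in V$. The exit along $y$ extends $x|j$, so $[x|j]$ contains a chosen point. This proves (1). Disjointness holds for fixed $h$ by the choice of $W$, and for different hypotheses because the sets $D_h$ are disjoint. Let $Z$ be the union of all the $Z_{n,h}$.

*Step 3: the answers.* If $\mathcal H$ is finite, put $J(x)=\{h:x\in\overline{X_h}\}$. Otherwise put $J(x)=\varnothing$. There are two types of $h$-answer $g$, each with a distinguished *core* $U_g\subseteq X_g$.

- Type I: $g=\langle n,h\rangle$, with $X_g=Z_{n,h}\cup(K_{n,h}\cap X_h)$ and $U_g=Z_{n,h}$.
- Type II: $g=\langle n,h,J\rangle$, with $X_g=U_g=\{x\in (G_n\cap D_h)\setminus Z: J(x)=J\}$.

Discard the empty ones. The sets $X_g$ of the $h$-answers partition $X_h$, and their cores partition $D_h$. So this is a disjoint fine-graining, and the cores partition $X$.

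Each core $U_g$ is dense and open in $\overline{X_g}$. For type I this follows from (1), since $K_{n,h}$ is closed and misses $Z_{n,h}$. For type II, (1) gives
$$G_n\cap D_h\cap Z=G_n\cap D_h\cap\bigcup_{m<n}\overline{Z_{m,h}},$$
which is closed. Hence $U_g$ is the intersection of a closed set with an open set, and so it is open in its closure.

*Step 4: an optimal method.* The core containing $x$ is determined by $t(x)$, by $f(x)$, and by the membership of $x$ in finitely many closed sets. These are the sets $\overline{Z_{m,f(x)}}$ for $m<t(x)$ and, if $\mathcal H$ is finite, the sets $\overline{X_h}$.

Given $\sigma$, estimate $f$ by $M(\sigma)$, and estimate $t$ by the stage of the latest change of $M$ along $\sigma$ (zero if there is none). Estimate that the stream belongs to a closed set just when $[\sigma]$ meets that set. Let $M_1(\sigma)$ be the answer that these estimates determine, or $?$ if they determine none. On every stream the estimates are eventually all correct. So $M_1$ converges to $g$ on $U_g$.

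Call $\sigma$ *safe* for $g$ if $[\sigma]\cap\overline{X_g}\subseteq U_g$. Define $N(\sigma)$ recursively:

- Keep the previous output, if it is an answer compatible with $\sigma$.
- Otherwise output $M_1(\sigma)$, if it is an answer for which $\sigma$ is safe.
- Otherwise output $?$.

This method is tenacious, hence stable. Let $x\in U_g$. From some stage on, $M_1(x|n)=g$ and $x|n$ is safe for $g$. Any other answer $g'$ adopted along $x$ was adopted at a sequence safe for $g'$. Since $x\notin U_{g'}$, we have $x\notin\overline{X_{g'}}$, so $g'$ is eventually dropped. Hence $N$ eventually adopts $g$, and then keeps it.

Thus $D_g(N)=U_g$ for every $g$. By step 3 and the covering lemma, $N$ is optimal with coarse domain $D$. This proves 1.

*Step 5: uniqueness.* Let $\mathcal H$ be finite, and let $N'$ be any optimal method for the fine-graining. Suppose $x\in X_g\setminus U_g$. Then $g=\langle n,h\rangle$ for some $n$ and $h$, and $x\in K_{n,h}\subseteq\overline{X_g}$. Let $g'\ne g$ be the answer whose core contains $x$.

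If $g'$ has type I, then $x$ is isolated in $X_{g'}$. So $X_{g'}\cap[\tau]=\{x\}\subseteq\overline{X_g}$ for all long enough initial segments $\tau$ of $x$.

If $g'$ has type II, then $g'=\langle n,f(x),J(x)\rangle$, where $f(x)\neq h$ and $h\in J(x)$. So
$$x\in X_{g'}\subseteq G_n\cap D_{f(x)}\cap\overline{X_h}\subseteq K_{n,h}\subseteq\overline{X_g}.$$

In both cases $g'$ blocks $g$ at every initial segment of $x$. Therefore $D_g(N')\subseteq U_g$ for all $g$. The sets $D_g(N')$ cover $X$, so equality holds. This proves 3. □

### B.3 Proofs for the Hard Raven Problem

*Proof of Theorem 6.1.* The implication $2\Rightarrow1$ is trivial.

For $1\Rightarrow3$, let $N$ be optimal with counterinductive set $C$. Then $A=Y\setminus C$ is the set of streams on which $\pi\circ N$ is eventually `Yes`, and $X\setminus A$ is the set on which it is eventually `No`. Both are countable unions of closed sets. Since $Y$ is closed, $C$ is $\mathbf\Delta^0_2$. By theorem 5.1, $A$ is dense in $Y$. If $C$ were dense in a nonempty open subset of $Y$, then $A$ and $C$ would be disjoint dense $G_\delta$ sets there, contrary to the Baire category theorem.

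For $3\Rightarrow2$, note that $F_1=Y$ and $F_2=\overline C$. The decreasing closed sets $F_\alpha$ become constant at a countable ordinal, with value $F$, say. Both $F\cap A$ and $F\setminus A$ are dense $G_\delta$ subsets of the compact set $F$, so $F=\varnothing$. Hence the layers $L_\alpha=F_\alpha\setminus F_{\alpha+1}$ partition $X$. The odd layers partition $A$, and the even layers with $\alpha\geq2$ partition $C$.

Define answers $g_\alpha$ by
$$X_{g_0}=X\setminus C,\qquad X_{g_1}=L_1\cup C,\qquad X_{g_\alpha}=L_\alpha\quad(\alpha\ge2),$$
discarding empty ones. Let $g_\alpha$ be a `No`-answer for even $\alpha$ and a `Yes`-answer for odd $\alpha$. This is a disjoint fine-graining, and $L_\alpha\subseteq X_{g_\alpha}\subseteq F_\alpha$.

By compactness, each $\sigma$ has a greatest ordinal $\beta(\sigma)$ such that $[\sigma]$ meets $F_{\beta(\sigma)}$. Put
$$N(\sigma)=g_{\beta(\sigma)}.\tag{2}$$
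If $\tau\supseteq\sigma$ is compatible with $N(\sigma)$, then $\beta(\tau)=\beta(\sigma)$. So $N$ is stable. It converges to $g_\alpha$ on $L_\alpha$, so it is maximal. It converges almost everywhere, because $L_0=X\setminus Y$ is dense and open in $X$, and $L_1=Y\setminus\overline C$ is dense and open in $Y$. Its counterinductive set is $C$.

For uniqueness, note that $\overline{X_{g_0}}=X$ and $\overline{X_{g_1}}=Y$.

- A stream in $L_0$ belongs to $g_0$ alone.
- A stream in $L_1$ belongs to $g_0$ and $g_1$ alone, and $g_1$ blocks $g_0$ all along it.
- A stream in $L_\alpha$ with $\alpha\ge2$ belongs only to $g_\alpha$ and to one of $g_0,g_1$, and $g_\alpha$ blocks both of these all along it.

So every optimal method has the same domain as $N$.

It remains to count answers. If $F_k=\varnothing$, the construction uses at most $k$. Suppose instead that $F_k\neq\varnothing$. Let $N'$ be an optimal method, for any fine-graining, with counterinductive set $C$. For odd $j\le k$, the set $F_j\cap A$ is dense in $F_j$. For even $j\le k$, so is $F_j\setminus A$.

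Start with the empty sequence $\sigma_{k+1}$. For $j=k,k-1,\dots,0$, choose $x_j\in F_j\cap[\sigma_{j+1}]$, inside $A$ if $j$ is odd and outside $A$ if $j$ is even. Then choose an initial segment $\sigma_j\supseteq\sigma_{j+1}$ of $x_j$ at which $N'$ outputs its limit on $x_j$. The recursion can continue because $x_j\in F_j\subseteq F_{j-1}$.

The outputs $N'(\sigma_k),\dots,N'(\sigma_0)$ alternate between `Yes`-answers and `No`-answers. By the covering lemma, each $\sigma_j$ is compatible with $N'(\sigma_j)$. If two of these outputs were equal, tenacity would make all outputs between them equal, contrary to alternation. So there are at least $k+1$ answers.

Finally, $F_3$ is empty exactly when $\overline C$ misses $A$, that is, when $C$ is closed. □

*Proof of Corollary 6.2.* For $m\geq 1$, let $C_m$ be the set of streams in $Y$ for which there is no $n\ge m$ such that data $n+1,\dots,2n$ are all `+` and data $2n+1,\dots,3n$ are all `0`. This set is closed. It is nowhere dense in $Y$, since any `+`/`0` sequence can be padded to a length $n\ge m$ and then continued with $+^n0^n$. By theorem 6.1, three answers can require it. If the data are IID and `+` has chance $p$, then $Y\setminus C_m$ has chance at most
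$$\sum_{n\ge m}\big(p(1-p)\big)^n\le\tfrac43\,4^{-m}.$$
For large $m$ this is below $\varepsilon$, whatever $p$ is.

For the second claim, any permitted set misses a nonempty open subset of $Y$, and that subset has positive chance. □

### B.4 Proof for First-Order Answers

*Proof of Theorem 6.4.* By the compactness and Löwenheim–Skolem theorems, each $X_\varphi$ is closed.

*Part 1.* By the covering lemma, an optimal method converges on $x$ to an answer $\psi$ with $x\in X_\psi$. Since $x$ is generic, every finite model of `Yes` embeds in a model of $\psi$. So $Y\subseteq X_\psi$. Let $\varphi$ be a `Yes`-answer with $x\in X_\varphi$. If $\psi$ were a `No`-answer, $\varphi$ would block it all along $x$.

*Part 2.* Let $B$ be a finite model of `Yes` that does not embed in $O(x)$. Add three individuals to $B$, and let the first of them bear $R$ to every other individual. Obtain $B_a$, $B_b$, $B_c$ by making one, two, or three of the new individuals nonravens, respectively, and the other new individuals black ravens. These are connected models of `Yes`, equal in size and pairwise nonisomorphic. None embeds in $O(x)$.

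The *profile* of a structure is the subset of $\{a,b,c,-\}$ that contains $i\in\{a,b,c\}$ when $B_i$ embeds in the structure, and contains $-$ when the structure has a nonblack raven. Each of these four conditions is expressed by an existential sentence. The profile of a stream or data sequence is that of the structure it describes. Along any stream, the profile of the data eventually equals the profile of the stream.

The profile of $B_i$ is $\{i\}$, and that of a single nonblack raven is $\{-\}$. By connectedness, the profile of a disjoint union is the union of the profiles. So a structure or data sequence with profile $p$ extends to one with profile $q$ exactly when $p\subseteq q$.

The following table defines five answers and a method $N$.

| Answer | True in the worlds with profile | Output by $N$ on data with profile |
|---|---|---|
| $\mathtt{Yes}_1$ | $\{a\}$, $\{b,c\}$ | $\{a\}$, $\{c\}$, $\{b,c\}$ |
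| $\mathtt{Yes}_2$ | $\{b\}$, $\{a,c\}$ | $\{b\}$, $\{a,c\}$ |
| $\mathtt{Yes}_3$ | $\varnothing$, $\{c\}$, $\{a,b\}$, $\{a,b,c\}$ | $\{a,b\}$, $\{a,b,c\}$ |
| $\mathtt{No}_1$ | $\{-\}$ | $\varnothing$, $\{-\}$ |
| $\mathtt{No}_2$ | any proper superset of $\{-\}$ | any proper superset of $\{-\}$ |

A stream belongs to an answer exactly when its profile is included in a profile in that answer's middle entry. The same test decides whether a data sequence is compatible with the answer. Three facts can now be checked row by row.

- Each profile in the right entry is compatible with the answer. So $N$ is maximal.
- Each compatible superset of a profile in the right entry is again in that entry. So $N$ is stable.
- Each maximal profile $q$ of the middle entry is in the right entry. Any sequence compatible with the answer $g$ extends to a sequence $\tau$ with such a profile $q$, and every stream in $X_g\cap[\tau]$ then has profile $q$. So $N$ converges almost everywhere.

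Thus $N$ is optimal. Now let $\sigma$ be any initial segment of $x$. Its profile is empty.

Extend $\sigma$ to $\tau$ with profile $\{b\}$. The set $X_{\mathtt{Yes}_2}\cap[\tau]$ is nonempty, and all its streams have profile $\{b\}$. So $\mathtt{Yes}_2$ blocks $\mathtt{Yes}_1$, $\mathtt{Yes}_3$, and $\mathtt{No}_2$ at $\sigma$. Extending $\sigma$ instead to profile $\{a\}$ shows in the same way that $\mathtt{Yes}_1$ blocks $\mathtt{Yes}_2$ at $\sigma$.

Hence every optimal method outputs only $\mathtt{No}_1$ or $?$ along $x$. By the covering lemma, it converges to $\mathtt{No}_1$.

*Part 3.* Let $N$ be optimal for a first-order fine-graining with at most four answers. If there is just one `No`-answer, every stream belongs to it. It is then blocked all along $x$, so $N$ converges on $x$ to a `Yes`-answer.

Otherwise there are at most two `Yes`-answers. One of them, $\varphi_2$, has $X_{\varphi_2}=Y$. If not, then by closedness each would exclude some finite model of `Yes` as a substructure. The disjoint union of those models would satisfy `Yes` but no `Yes`-answer.

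If there is a second `Yes`-answer $\varphi_1$, then $X_{\varphi_1}\ne Y$. Otherwise the two would block each other all along $Y$, contrary to the density of $N$. So $\varphi_1$ excludes some finite model of `Yes`. Any data sequence can be extended by a disjoint copy of that model, so $X_{\varphi_1}$ is nowhere dense in $Y$.

Let $N'(\sigma)$ be $\varphi_1$ if that answer exists and is compatible with $\sigma$. Otherwise let it be $\varphi_2$ if that is compatible with $\sigma$, and otherwise $N(\sigma)$. This method is stable. It converges to $\varphi_1$ on the closed set $X_{\varphi_1}$, to $\varphi_2$ on the rest of $Y$, and as $N$ does outside $Y$. So it is maximal, and it converges almost everywhere on each `Yes`-answer.

For a `No`-answer $\psi$, any new failures lie in the closed set $X_\psi\cap Y$. This set is nowhere dense in $X_\psi$, because any sequence compatible with $\psi$ comes from a world with a nonblack raven, which may be observed next. So $N'$ is optimal, and it converges on $x$ to a `Yes`-answer. □

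### B.5 Proof of the Bayesian Version

*Proof of Theorem A.1.* It suffices to prove two claims.

(i) Every optimal prior has the same domain as some optimal method.

(ii) The method (2) has the same domain as some optimal prior.

Claim (i) transfers the impossibility and uniqueness statements, and claim (ii) transfers existence.

For (i), let $\mathbb Q$ be optimal. Its domain covers $X$. For suppose that $x\in X_g$ is not covered. Delete the mass of the states with stream $x$, add a unit mass at $(g,x)$, and normalize. The result is a prior. By countable additivity, its posterior for $g$ tends to 1 along $x$. Along any other stream, its posteriors eventually equal those of $\mathbb Q$. This contradicts maximality.

Now let a method output $g$ on a nonempty $\sigma$ when $\mathbb Q(g\mid\sigma)>1/2$, and let it output $?$ in all other cases. By the stability of $\mathbb Q$, this method is stable and has the same domain as $\mathbb Q$. So it is optimal.

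For (ii), put $w_n=8^{-9^n}$. For each `+`/`0` sequence $\sigma$, choose $x_\sigma\in[\sigma]\cap F_{\beta(\sigma)}$. Then $\beta(\sigma)\ge1$ and $x_\sigma\in L_{\beta(\sigma)}$. Let $\delta_\sigma$ be the unit mass at the state $(N(\sigma),x_\sigma)$. Let $\nu_\sigma$ be the probability under which $g_0$ is true, the data begin with $\sigma$ followed by `-`, and later data are uniform and independent. Let $\mathbb P$ be the normalization of
$$\mu=\sum_\sigma\big(w_{|\sigma|}\,\delta_\sigma+w_{|\sigma|}^3\,\nu_\sigma\big).$$
We have
$$\sum_{m>n}2^m(w_m+w_m^3)\le2^{n+3}w_{n+1}=2^{n+3}w_n^9\le w_n^3.\tag{3}$$
In particular, $\mu$ has total mass less than 1. Every data sequence has positive mass, so $\mathbb P$ is a prior.

Fix a `+`/`0` sequence $\sigma$ of length $n$. The terms of $\mu$ that give mass to $\sigma$ are of three sorts.

- Terms $\delta_\tau$ with $\tau\subseteq\sigma$ and $x_\tau\in[\sigma]$. Here $\beta(\tau)=\beta(\sigma)$, so they support $N(\sigma)$. They include $\delta_\sigma$, with weight $w_n$.
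- The term $\nu_\sigma$, with weight $w_n^3$. It supports $g_0\neq N(\sigma)$.
- Terms indexed by proper extensions of $\sigma$. By (3), their total weight is at most $w_n^3$.

Therefore
$$w_n^3\le1-\mathbb P\big(N(\sigma)\mid\sigma\big)\le2w_n^2.$$
Since $2w_0^2<1/2$ and $2w_{n+1}^2<w_n^3$, the posterior of the output of $N$ exceeds $1/2$ and increases to 1 along every stream in $Y$. Once `-` has occurred, $N$ outputs $g_0$, whose posterior is 1 from then on. So $\mathbb P$ has the same domain as $N$, and it is stable because $N$ is. Its domain covers $X$, so it is maximal among priors. □

## C Examples, Discussion, and Open Questions

### C.1 Infinitely Many Hypotheses

**Proposition C.1.** *Some problem with countably many hypotheses has a dense, maximal method whose domain no fine-graining requires.*

*Proof.* Let $q_1,q_2,\dots$ be dense in $\{0,1\}^\omega$. The data are natural numbers, and the hypotheses are $*,1,2,\dots$, with
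$$X_*=\{0,1\}^\omega,\qquad X_n=\{q_n\}\cup\{(q_n|j)^\frown(n+1)^\omega:j\ge0\}.$$
Let $M$ output $n$ once the datum $n+1$ has appeared, for $n\geq 1$, and $*$ while the data are binary. It is dense and maximal.

Suppose that an optimal method $N$ for a fine-graining has the domain of $M$ as its coarse domain. By the Baire category theorem, $N$ takes a constant value $g_*$ on all binary extensions of some binary $\sigma$. So $X_*\cap[\sigma]\subseteq D_{g_*}(N)$. Choose $q_n\in[\sigma]$, and an $n$-answer $g$ with $q_n\in X_g$. The set $X_g$ is closed. Its points other than $q_n$ are isolated in it, so they lie in $D_g(N)$.

Let $N'$ output $g$ on the sequences compatible with $g$, and agree with $N$ elsewhere. It is stable. Its domain differs from that of $N$ only in moving $q_n$ from $g_*$ to $g$. Since $q_n$ is not isolated in $X_{g_*}$, the method $N'$ is optimal. Its coarse domain is different. □

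### C.2 Monadic Languages

The binary relation in theorem 6.4 serves only to turn one unobserved configuration into three independent ones. Without it there is another sharp threshold. Consider a language with no identity and only finitely many predicates, all unary, including *Raven* and *Black*. A **kind** is a complete quantifier-free description of one individual. A kind is **innocent** if it is not a kind of nonblack raven.

**Proposition C.2.** *In such a language, some first-order fine-graining requires counterinduction on $x\in Y$ if and only if at least three innocent kinds never occur in $x$.*

*Proof.* If three are missing, repeat the proof of theorem 6.4(2), taking $B_a,B_b,B_c$ to be single individuals of those kinds.

Suppose that at most two are missing, and take a first-order fine-graining that has an optimal method. The *census* of a world, stream, or sequence is the set of kinds occurring in it. The truth of a sentence depends only on the census, so the answers partition the nonempty censuses. Call an answer $g$ *free* at a census $r$ if

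- $r$ is included in a census of $g$, and
- no $q\supseteq r$ that is included in a census of $g$ is a maximal census of another answer.

By the covering and blocking lemmas, the limit of an optimal method on a stream with census $r$ is free at $r$. So every nonempty census has a free answer.

Let $p$ be the census of $x$, and $u$ the set of innocent kinds, so that $|u\setminus p|\le2$. Some `Yes`-answer is free at $p$.

- If $p$ is a maximal census of its own answer, that answer is free.
- Otherwise, if a census strictly between $p$ and $u$ has a different answer from $u$, that answer is free.
- In the remaining case, the answer of $u$ is free.

Choose a free answer $c(r)$ for each nonempty $r$, with $c(p)$ a `Yes`-answer. Define a method that outputs $?$ on the finitely many initial segments of $x$ whose census is not yet $p$. Elsewhere it keeps its previous output if that is a compatible answer, and otherwise outputs $c(r)$ for the current census $r$.

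This method is stable and maximal. A free answer stays free for as long as it stays compatible, so the limit on any stream is free at the census of that stream. At a maximal census of $g$, only $g$ can be free. Every sequence compatible with $g$ extends to one with such a census, so the method converges almost everywhere. On $x$ it converges to $c(p)$. □

### C.3 Would Another Mode Help?

Compare two questions about `+`/`0`/`-` data.

| | First question | Second question | Streams |
|---|---|---|---|
| (i) | Everything is a black raven. | Exactly one raven is nonblack, and every datum will be `+`. | $\{+^\omega\}$ |
| (ii) | All ravens are black, and there is a nonraven. | All ravens are black. | $Y$ |
| (iii) | Neither of the above. | Neither of the above. | $X$ |

Both are fine-grainings of the hard raven problem, and they give the same triple $(\mathcal H,\mathcal E,\mathcal S)$ up to the names of the answers. On the stream $+^\omega$, converging to (i) is enumerative induction for the first question and counterinduction for the second. So any criterion that depends only on the triple, and demands the former, also demands the latter. No added mode of convergence can separate them.

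### C.4 Open Questions

Two questions remain. First, when there are infinitely many hypotheses, which of the permitted domains can be required? Second, which of the first-order fine-grainings constructed for theorem 6.4 have optimal priors? Claim (i) in appendix B.5 does not depend on the problem, so any such prior is counterinductive on the given stream. But I have proved the existence of optimal priors only for the fine-grainings of theorem 6.1.
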